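# Cardinality systems, cographs and convex hull relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** A cardinality system is a family of global cardinality constraints with a common domain and common bounds. Its standard relaxation in the original variables bounds the sum of every set of variables lying in one constraint. We characterize the alldifferent systems, with any number of constraints and any finite real domain, for which this relaxation is the convex hull. The same condition characterizes the families of scopes for which it is the convex hull under all choices of bounds with zero lower bounds and a given sum $U$ of upper bounds. When every scope has fewer than $U$ variables, the condition is that the maximal scopes are the maximal cliques of a cograph, and that any two scopes whose union contains an induced four-cycle have at most $U$ variables together. The condition can be tested in polynomial time if no scope, or every scope, has $U$ variables, and is coNP-hard to test in general. We also give alldifferent systems with $n$ variables per constraint whose relaxation is the convex hull for $n$ values and for at least $n+2$ values, while optimization is NP-hard for $n+1$ values. Finally, we settle the case of positive lower bounds when the scopes have equal size and all upper bounds are one.

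**Keywords** Global cardinality constraint · Alldifferent system · Polyhedral combinatorics · Cograph

## 1 Motivation

Let $D=\{d_k:k\in K\}$ be a finite set of reals, and let $0\le l_k\le u_k$ be integers with $u_k\geq 1$. The *cardinality constraint* (Régin 1996) on a set of variables with domain $D$ asks that between $l_k$ and $u_k$ of them take the value $d_k$, for each $k$. Its solutions are systems of restricted representatives in the sense of Ford and Fulkerson (1958). A *cardinality system* has the form

$$cardinality(x,J_c;l,u),\quad c\in C,\qquad x_j\in D,\quad j\in J=\bigcup_{c\in C}J_c. \tag{1}$$

The distinct non-empty sets $J_c$ are its *scopes*. If $l_k=0$ and $u_k=1$ for all $k$, then (1) is an *alldifferent system*.

Let $P_I$ be the convex hull of the solutions of (1). To combine constraint programming with linear programming, one would like to describe $P_I$ without additional variables. The natural candidates are the *sum inequalities* of Hooker (2012, Sect. 7.10.1). For each $c\in C$ and $S\subseteq J_c$, they bound $x(S)=\sum_{j\in S}x_j$ by its minimum and its maximum over the solutions of constraint $c$ alone. They can be separated by sorting. We write $P_L$ for the polytope they define and call the system *exact* if $P_L=P_I$.

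Several classes of exact systems are known. A single alldifferent constraint is exact (Williams and Yan 2001), a fact that goes back to Rado (1952) in the case of permutations. Magos et al. (2012) prove exactness for alldifferent systems whose scopes have the so-called inclusion property, and establish a converse for three constraints. Di Summa (2015) gives a short proof of their sufficiency theorem, together with total dual integrality. Mourtos (2016) proves that two cardinality constraints are exact when $l=0$. He also shows that a single constraint with a positive lower bound need not be exact, and asks whether the constraint graph of (1) can shed light on the facial structure of $P_I$. Other facets of alldifferent systems appear in Magos and Mourtos (2011) and Bergman and Hooker (2014). To our knowledge, no necessary and sufficient condition for exactness was known beyond three constraints.

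This paper gives such a condition for all alldifferent systems (Theorem 3). The condition involves only the scopes and the number $U$ of values. It is also necessary and sufficient for all cardinality systems on these scopes with $l=0$ and $\sum_k u_k=U$ to be exact. We state the theorem in Sect. 2, and prove sufficiency in Sect. 3 and necessity in Sect. 4. Section 5 examines the complexity of the condition and shows that adding or removing one value can turn an exact system into an intractable one. Section 6 treats positive lower bounds, for scopes of equal size and unit upper bounds.

## 2 The polytope and its relaxation

Until Sect. 6 we assume $l=0$. Let $U=\sum_{k}u_k$, and assume $|J_c|\le U$ for all $c$, as otherwise some constraint has no solution. A scope is *saturated* if $|J_c|=U$.

For a real vector $w$, let $\underline w(s)$ and $\overline w(s)$ be the sums of its $s$ smallest and its $s$ largest entries. The function $\underline w$ is convex and $\overline w$ is concave. Let $v=(v_1\le\dots\le v_U)$ list each value $d_k$ exactly $u_k$ times. The sum inequalities are then

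$$\underline v(|S|)\le x(S)\le\overline v(|S|),\qquad S\subseteq J_c,\ c\in C. \tag{2}$$

The *constraint graph* $G^\#$ has node set $J$, two nodes being adjacent if they share a scope. For graphs on disjoint node sets, $G_1+G_2$ is their union, and their *join* $G_1\vee G_2$ has in addition all edges between $G_1$ and $G_2$. A *cograph* is a graph with no induced path on four nodes. A *clique* is any set of pairwise adjacent nodes, possibly empty. We write $\omega(G)$ for the largest size of a clique and $\beta(G)$ for the largest size of a union of two cliques. Both are additive under joins. A graph is *pure* if all its maximal cliques have the same size.

**Definition 1** A cograph $G$ with $\omega(G)\le U$ is *$U$-decomposable* if one of the following holds:

- (D1) $\beta(G)\le U$;
- (D2) $G$ is disconnected and each of its components is $U$-decomposable;
- (D3) $G=G_1\vee G_2$, where $G_2$ is $(U-\omega(G_1))$-decomposable, and either $G_1$ is complete, or $G_1$ is pure and $U=\omega(G)$.

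For a saturated scope, (2) fixes $x(J_c)$. These equations can transfer a sum inequality to a set that lies in no scope. To account for this, let

$$\Lambda=\{y\in\mathbb R^J: y(J_c)=0\text{ for every saturated scope }J_c\}.$$

**Definition 2** A set $S\subseteq J$ is *covered* if some subset $R$ of a scope satisfies one of the following:

- (i) $|S|=|R|$ and $y(S)=y(R)$ for all $y\in\Lambda$;
- (ii) $|S|=U-|R|$ and $y(S)=-y(R)$ for all $y\in\Lambda$.

**Theorem 3** *For any scopes $J_c$, $c\in C$, and any integer $U\ge\max_c|J_c|$, the following are equivalent.*

- *(a) Every cardinality system on these scopes with $l=0$ and $\sum_k u_k=U$ is exact.*
- *(b) The alldifferent system on these scopes is exact for some domain of $U$ values.*
- *(c) The covered sets are precisely the cliques of a $U$-decomposable cograph on $J$.*

The condition simplifies in two cases, which together include all systems with scopes of equal size.

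**Corollary 4** *If no scope is saturated, then (a)–(c) hold if and only if*

- *(i) every clique of $G^\#$ lies in a scope,*
- *(ii) $G^\#$ has no induced path on four nodes, and*
- *(iii) $|J_c\cup J_{c'}|\le U$ whenever $J_c\cup J_{c'}$ contains an induced four-cycle of $G^\#$.*

Call two variables $i,j$ *equivalent* if $y_i=y_j$ for all $y\in\Lambda$.

**Corollary 5** *If every scope is saturated, then (a)–(c) hold if and only if no scope contains two equivalent variables and, after equivalent variables are merged, the scopes are precisely the maximal cliques of a cograph.*

The corollaries are proved in the Appendix. Conditions (i) and (ii) of Corollary 4 are those by which Gurvich (1977) characterized read-once Boolean functions. So for $|D|>|J|$, an alldifferent system is exact if and only if its maximal scopes are the minterms of a read-once function.

*Example 1* Take the scopes $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. The alldifferent system is exact for $U=2$ and for $U\ge4$, but not for $U=3$. Indeed, for $D=\{0,1,2\}$ the point $(0,2,1,1)$ is a vertex of $P_L$. If the scope $\{4,1\}$ is deleted, the system is exact only for $U=2$. In that case $\{4,1\}$ is still covered, so the cograph in (c) differs from $G^\#$.

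A cograph with at least two nodes is either disconnected or a join, and every cograph $G$ can be properly colored with $\omega(G)$ colors (Seinsche 1974). We need two more facts.

**Lemma 6** *Let $G$ be a cograph.*

- *(i) If $G$ is not pure, some node lies in no maximum clique.*
- *(ii) Some maximum clique is disjoint from a clique of size $\beta(G)-\omega(G)$.*

*Proof* We use induction. Both claims are trivial for one node, and both pass from the factors of a join to the join. Let $G=G_1+G_2$ with $\omega(G_1)\ge\omega(G_2)$.

For (i), if $\omega(G_1)>\omega(G_2)$, take any node of $G_2$. Otherwise one of $G_1,G_2$ is not pure and induction applies.

For (ii), since $\beta(G_2)\le2\omega(G_2)$, we have $\beta(G)=\max\{\beta(G_1),\omega(G_1)+\omega(G_2)\}$. If the first term is the maximum, apply induction to $G_1$. Otherwise take a maximum clique in each part. □

## 3 A convex hull relaxation

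Let $w\in\mathbb R^U$. A vector $x$ with at most $U$ entries *fits* $w$ if $\underline w(|S|)\le x(S)\le\overline w(|S|)$ for every set $S$ of its indices. A *selection* from $w$ is a vector $(w_{\pi(j)})_j$ with $\pi$ injective. Every convex combination of selections from $w$ fits $w$.

A *coloring* of a graph $G$ is a map $\varphi$ from its nodes to $\{1,\dots,U\}$ that differs on adjacent nodes. Its $U$ *classes* $\varphi^{-1}(k)$ may be empty. Write $w\circ\varphi=(w_{\varphi(j)})_j$, and write $x_S$ for the restriction of $x$ to $S$. For $\omega(G)\le U$, define

$$P(G,w)=\operatorname{conv}\{w\circ\varphi:\varphi\text{ is a coloring of }G\},$$

$$Q(G,w)=\{x: x_S\text{ fits }w\text{ for every clique }S\text{ of }G\}.$$

The number of colors is always the length of $w$. Clearly $P(G,w)\subseteq Q(G,w)$.

**Theorem 7** *If $G$ is $U$-decomposable, then $P(G,w)=Q(G,w)$ for every $w\in\mathbb R^U$.*

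The proof divides $w$ between the two sides of a join, giving each side a new list of real values. We prepare it with three lemmas. The first is the classical transfer step of majorization theory (Marshall et al. 2011). It can also be seen as a finite analogue of the shadows of Beiglböck and Juillet (2016).

**Lemma 8** *Let $z\in\mathbb R^s$ fit $w\in\mathbb R^U$. There is $w'\in\mathbb R^{U-s}$ such that $(z,w')$ is a convex combination of permutations of $w$, and $y$ fits $w'$ whenever $(z,y)$ fits $w$. In particular, $z$ is a convex combination of selections from $w$.*

*Proof* It suffices to treat $s=1$, since the entries of $z$ can be removed one at a time. The case $U=1$ is trivial. Otherwise sort $w$ increasingly and choose $i$ with $w_i\le z\le w_{i+1}$. Obtain $w'$ by replacing these two entries with the single entry $w_i+w_{i+1}-z$, which also lies between them. Then $(z,w')$ is a convex combination of two permutations of $w$.

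We have $\underline{w'}(t)=\underline w(t)$ for $t<i$, and $\underline{w'}(t)=\underline w(t+1)-z$ for $t\ge i$. If $(z,y)$ fits $w$, both expressions are lower bounds on the sum of any $t$ entries of $y$. The upper bounds are symmetric. □

**Lemma 9** *If $(z^1,z^2)$ fits $w$ and $x^i\in P(G_i,z^i)$ for $i=1,2$, then $(x^1,x^2)\in P(G_1\vee G_2,w)$.*

*Proof* By convexity we may assume that $x^i=z^i\circ\varphi_i$ for colorings $\varphi_i$. With these colorings fixed, $(x^1,x^2)$ is linear in $(z^1,z^2)$. By Lemma 8 we may therefore assume that $(z^1,z^2)$ is a selection from $w$. Then $G_1$ and $G_2$ use disjoint sets of positions of $w$, which gives a coloring of the join. □

Let $x$ be a vector on the nodes of a graph $F$, and let $s=\omega(F)$. For $0\le t\le s$, let $f(t)$ be the minimum of $x(S)$ over the cliques of size $t$. Let $g$ be the greatest convex function on $\{0,\dots,s\}$ with $g\le f$. It agrees with $f$ at $0$ and at $s$. The *profile* of $x$ on $F$ is the vector $z\in\mathbb R^s$ with $z_t=g(t)-g(t-1)$. Thus $\underline z=g$, and $x(S)\ge\underline z(|S|)$ for all cliques $S$. Moreover,

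$$\text{if }h\text{ is convex and }x(S)\ge h(|S|)\text{ for all cliques }S\text{ of }F,\text{ then }\underline z\ge h. \tag{3}$$

**Lemma 10** *Let $F$ be a cograph, and let $w$ have at least $\omega(F)$ entries. If $x(S)\ge\underline w(|S|)$ for all cliques $S$ of $F$, then $x\ge x'$ for some $x'\in P(F,w)$.*

*Proof* Suppose first that $F$ is complete, with $s$ nodes. Choose $\theta$ so that the numbers $x'_j=\min\{x_j,\theta\}$ sum to $\underline w(s)$, and let $t_0$ be the number of entries of $x$ below $\theta$. For $t\le t_0$ we have $\underline{x'}(t)=\underline x(t)\ge\underline w(t)$. On $[t_0,s]$ the function $\underline{x'}$ is affine and is at least $\underline w$ at both ends, hence throughout. Taking complements gives
$$x'(S)\le\underline w(s)-\underline w(s-|S|)\le\overline w(|S|).$$
So $x'$ fits $w$, and Lemma 8 gives $x'\in P(F,w)$.

In general we use induction. A disconnected graph is treated component by component. Let $F=F_1\vee F_2$, and let $z^i$ be the profile of $x$ on $F_i$. For cliques $S_i$ of $F_i$ we have $x(S_1)+x(S_2)\ge\underline w(|S_1|+|S_2|)$. Applying (3) to $F_1$ and then to $F_2$ yields

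$$\underline{z^1}(t_1)+\underline{z^2}(t_2)\ge\underline w(t_1+t_2)\qquad\text{for all }t_1,t_2.$$

By the complete case, some $(\hat z^1,\hat z^2)\le(z^1,z^2)$ fits $w$. The restriction of $x$ to $F_i$ satisfies the hypothesis of the lemma for $\hat z^i$. By induction it is at least some point of $P(F_i,\hat z^i)$. Lemma 9 combines these two points into the required $x'$. □

*Proof (Theorem 7)* Let $x\in Q(G,w)$. We use induction along Definition 1.

*Case 7.1: (D1) holds.* It suffices to find, for each vector $\alpha$, a coloring $\varphi$ with $\alpha\cdot(w\circ\varphi)\le\alpha\cdot x$. Let $G^+$ and $G^-$ be the subgraphs induced by the nodes with $\alpha_j\ge0$ and with $\alpha_j<0$. We ignore either one if it is empty.

Apply Lemma 10 to $x$ on $G^+$ and the $\omega(G^+)$ smallest entries of $w$. It shows that some coloring of $G^+$ with these entries costs no more than $x$ does on $G^+$. After a change of sign, it shows the same for $G^-$ and the $\omega(G^-)$ largest entries. Since $\omega(G^+)+\omega(G^-)\le\beta(G)\le U$, the two colorings use disjoint positions of $w$. Together they color $G$.

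*Case 7.2: (D2) holds.* Both polytopes are products over the components, so induction applies.

*Case 7.3: (D3) holds.* Write $x=(x^1,x^2)$ and $s=\omega(G_1)$. We claim that some $z\in\mathbb R^s$ satisfies

$$x^1\in P(G_1,z),\qquad (z,x_S)\text{ fits }w\text{ for every clique }S\text{ of }G_2. \tag{4}$$

If $G_1$ is complete, take $z=x^1$. Otherwise $G_1$ is pure and $U=\omega(G)$. Each maximal clique of $G_1$ forms a clique of size $U$ with a fixed maximum clique of $G_2$. Hence $x$ has the same sum $\sigma$ on all maximal cliques of $G_1$. Let $z$ be the profile of $x^1$, whose entries also sum to $\sigma$. Lemma 10 gives $x'\in P(G_1,z)$ with $x'\le x^1$. Both vectors sum to $\sigma$ on every maximal clique, so $x'=x^1$.

Fix a clique $S$ of $G_2$. By (3), $\underline z(t)+x(S)\ge\underline w(t+|S|)$ for all $t$. For the upper bounds, let $R$ be a clique of $G_1$ of size $t$, contained in a maximal clique $M$ of $G_1$. The upper inequality for $(M\setminus R)\cup S$ reads

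$$x(R)\ge\sigma+x(S)-\overline w(s-t+|S|).$$

The right side is convex in $t$. By (3) and the identity $\overline z(s-t)=\sigma-\underline z(t)$, we get $\overline z(s-t)+x(S)\le\overline w(s-t+|S|)$. This proves (4).

Now take $w'$ from Lemma 8. By (4) and induction, $x^2\in Q(G_2,w')=P(G_2,w')$. Since $(z,w')$ fits $w$, Lemma 9 gives $x\in P(G,w)$. □

Two overlapping scopes, neither containing the other, are the maximal cliques of a graph $T\vee(I_1+I_2)$ with $T,I_1,I_2$ complete. This graph is $U$-decomposable for every admissible $U$. Theorem 7 therefore contains Theorem 15 of Mourtos (2016).

## 4 Necessity of the condition

Throughout this section $v_1<\dots<v_U$. The main step shows that exactness forces a single coloring to solve $U-1$ different optimization problems. It rests on the familiar expression of a permutahedron as a Minkowski sum of hypersimplices (see Postnikov 2009).

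Given node weights $\alpha$, let $m_k$ be the largest weight of a union of $k$ classes of a coloring. Call a coloring *$\alpha$-dominant* if, for every $k=1,\dots,U-1$, the classes of its $k$ highest colors have total weight $m_k$. By complementation, the classes of its $k$ lowest colors then have the smallest weight of any $k$ classes of a coloring.

**Lemma 11** *If $\omega(G)\le U$ and $P(G,v)=Q(G,v)$, then $G$ has an $\alpha$-dominant coloring for every $\alpha$.*

*Proof* Colorings exist, because $Q(G,v)$ contains the constant vector whose entries equal the mean of $v$. Let $\delta_k=v_{U-k+1}-v_{U-k}>0$, and let $X_k(\varphi)$ be the union of the classes of the $k$ highest colors of $\varphi$. Writing $\chi^X$ for the incidence vector of $X$, we have

$$v\circ\varphi=v_1\mathbf 1+\sum_{k=1}^{U-1}\delta_k\chi^{X_k(\varphi)}.$$

Since colors can be permuted, there is for each $k$ a coloring $\varphi_k$ with $\alpha(X_k(\varphi_k))=m_k$. Put

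$$x=v_1\mathbf 1+\sum_{k=1}^{U-1}\delta_k\chi^{X_k(\varphi_k)}.$$

A clique $S$ of size $s$ satisfies

$$\max\{0,s-U+k\}\le|S\cap X_k(\varphi_k)|\le\min\{s,k\}.$$

The left and right sides are the counts obtained when $S$ receives the $s$ lowest and the $s$ highest colors. Multiplying by $\delta_k$, summing and adding $sv_1$ therefore gives $\underline v(s)\le x(S)\le\overline v(s)$.

Thus $x\in Q(G,v)=P(G,v)$, and some coloring $\psi$ has $\alpha\cdot(v\circ\psi)\ge\alpha\cdot x$. Since $\alpha(X_k(\psi))\le m_k$ and $\delta_k>0$, we must have $\alpha(X_k(\psi))=m_k$ for all $k$. □

**Proposition 12** *If $G$ is a cograph with $\omega(G)\le U$ and $P(G,v)=Q(G,v)$, then $G$ is $U$-decomposable.*

*Proof* We use induction on the number of nodes, and may assume $\beta(G)>U$. If $G$ is disconnected, both polytopes are products with non-empty factors, and induction gives (D2). Otherwise $G=F_1\vee\dots\vee F_m$, where $m\ge2$ and each $F_i$ is a single node or is disconnected.

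*Case 12.1: some $F_i$ is a single node, or $U=\omega(G)$ and some $F_i$ is pure.*

Write $G=G_1\vee G_2$ with $G_1=F_i$. Let $s=\omega(G_1)$ and $v'=(v_{s+1},\dots,v_U)$. Given $x^2\in Q(G_2,v')$, extend it to a vector $x$ by coloring $G_1$ with the values $v_1,\dots,v_s$. By Lemma 8, the restriction of $x$ to any clique is a convex combination of selections from $v$. So $x\in Q(G,v)=P(G,v)$.

A maximum clique of $G_1$ has sum $\underline v(s)$ at $x$. Hence every coloring in a convex combination giving $x$ uses the colors $1,\dots,s$ on that clique, and none of them on $G_2$. It follows that $x^2\in P(G_2,v')$. By induction $G_2$ is $(U-s)$-decomposable, which gives (D3).

In the remaining cases put $G_1=F_1$ and $G_2=F_2\vee\dots\vee F_m$. Neither graph is complete, and if $U=\omega(G)$ then neither is pure. We show that these cases cannot occur.

*Case 12.2: $r=U-\omega(G)\ge1$.*

Let $e_i=\beta(G_i)-\omega(G_i)\ge1$ and $r_i=\min\{e_i,r\}$. Since $e_1+e_2=\beta(G)-\omega(G)>r$, we have $r_1+r_2>r$. By Lemma 6(ii), $G_i$ has a maximum clique $M_i$ and a clique $X_i$ of size $r_i$ disjoint from it. Let $\alpha$ equal $U$ on $X_1$, $-1$ on $M_1$, $-U$ on $X_2$, $1$ on $M_2$, and $0$ elsewhere. Let $\psi$ be $\alpha$-dominant.

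As $r_1\le r$, some coloring makes each node of $X_1$ a class by itself. So the $r_1$ highest classes of $\psi$ weigh at least $r_1U$. Since $|M_2|<U$, they must contain all of $X_1$, one node in each class. They therefore lie in $G_1$, and the weight bound then shows that they avoid $M_1$. Thus $\psi$ uses at least $\omega(G_1)+r_1$ colors on $G_1$.

The same argument for the $r_2$ lowest classes shows that $\psi$ uses at least $\omega(G_2)+r_2$ colors on $G_2$. No color is used on both sides, and the total exceeds $U$, a contradiction.

*Case 12.3: $U=\omega(G)$.*

By Lemma 6(i), there are nodes $a$ of $G_1$ and $b$ of $G_2$ that lie in no clique of size $U$. Let $s=\omega(G_1)$. Color $G_1$ with $\{2,\dots,s\}\cup\{U\}$ so that $a$ has color $U$. Color $G_2$ with $\{1\}\cup\{s+1,\dots,U-1\}$ so that $b$ has color $1$. Let $x^0$ be the resulting point. Define $y$ to be $1$ on the nodes of color $1$ other than $b$, $-1$ on the nodes of color $U$ other than $a$, and $0$ elsewhere.

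Every clique $S$ of size $U$ has $y(S)=0$. A smaller clique whose lower inequality is tight at $x^0$ avoids color $U$, so $y(S)\ge0$. A smaller clique whose upper inequality is tight avoids color $1$, so $y(S)\le0$. Hence $x=x^0+\varepsilon y$ lies in $Q(G,v)=P(G,v)$ for small $\varepsilon>0$.

Since $x_a=v_U$ and $x_b=v_1$, every coloring in a convex combination giving $x$ assigns $U$ to $a$ and $1$ to $b$. As $U=\omega(G)$, such a coloring uses exactly $s$ colors on $G_1$. These colors include $U$, exclude $1$, and all appear on a fixed maximum clique $M_1$ of $G_1$. Therefore

$$x(M_1)\ge v_2+\dots+v_s+v_U=x^0(M_1).$$

But $y(M_1)=-1$, a contradiction. □

For the next two lemmas, fix an exact alldifferent system. Translating $D$, we may assume that the entries of $v$ sum to zero. Then $0\in P_L$, and the inequalities (2) with $0<|S|<U$ are strict at $0$. Hence $P_I=P_L$ is non-empty and spans $\Lambda$.

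Let $G^*$ be the graph on $J$ in which two variables are adjacent if they differ in every solution. The scopes are cliques of $G^*$, and the solutions are exactly the points $v\circ\varphi$ for colorings $\varphi$ of $G^*$. Consequently

$$P(G^*,v)\subseteq Q(G^*,v)\subseteq P_L=P_I=P(G^*,v). \tag{5}$$

**Lemma 13** *The graph $G^*$ is a cograph.*

*Proof* Suppose that the nodes $1,2,3,4$ form an induced path, in this order. By the definition of $G^*$, each of the pairs $\{1,3\},\{2,4\},\{1,4\}$ is monochromatic in some coloring. The last pair shows that $U\ge3$. By (5), Lemma 11 applies. We use weights that vanish outside the path.

Suppose first that some coloring makes both $\{1,3\}$ and $\{2,4\}$ monochromatic. Take the weights $(2,1,1,2)$, so that $m_1=4$ and $m_2=6$. In a dominant coloring, the highest class contains $1$ and $4$. The next class must then contain the adjacent nodes $2$ and $3$, which is impossible.

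Otherwise take the weights $(1,2,4,2)$. Then $m_1=5$, and the highest class of a dominant coloring contains $1$ and $3$. In that coloring $2$ and $4$ lie in different classes, so $m_2\le7$. However, a coloring in which $\{2,4\}$ is monochromatic has two classes containing $2,3,4$. This gives $m_2\ge8$, a contradiction. □

**Lemma 14** *A set is covered if and only if it is a clique of $G^*$.*

*Proof* Let $S$ be covered through $R$, and fix a coloring $\varphi$ of $G^*$. Let $n_S,n_R\in\mathbb Z^U$ count the occurrences of each color on $S$ and on $R$. Note that $n_R$ is a $0$–$1$ vector. We have $w\circ\varphi\in\Lambda$ whenever the entries of $w$ sum to zero. So $n_S-n_R$ is a constant vector in case (i) of Definition 2, and $n_S+n_R$ is constant in case (ii). By the size conditions, the constant is $0$ in the first case and $1$ in the second. In either case no color occurs twice on $S$. As $\varphi$ was arbitrary, $S$ is a clique.

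Conversely, let $S$ be a clique of size $s$. If $s\in\{0,U\}$, then $x(S)=0$ on $P_I$ and hence on $\Lambda$, so $S$ is covered through $R=\emptyset$. Otherwise

$$F=\{x\in P_I:x(S)=\underline v(s)\}$$

is a non-empty face of $P_I$ that does not contain $0$. Since $P_I=P_L$, some inequality (2), for a subset $R$ of a scope with $0<|R|<U$, is tight on all of $F$.

Take any coloring and permute its colors so that $S$ receives $1,\dots,s$. The resulting point lies in $F$. It stays in $F$ under any further permutation within $\{1,\dots,s\}$ or within $\{s+1,\dots,U\}$. At all these points $R$ has the same set of colors: the $|R|$ lowest if its inequality is a lower bound, and the $|R|$ highest otherwise. This set is therefore invariant under these permutations. Being non-empty and proper, it equals $\{1,\dots,s\}$ in the first case and $\{s+1,\dots,U\}$ in the second.

Thus either $R$ and $S$ have the same colors in every coloring, or they have complementary colors in every coloring. Since $P_I$ spans $\Lambda$, these alternatives give (i) and (ii) of Definition 2. □

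*Proof (Theorem 3)* Clearly (a) implies (b). If (b) holds, then $G^*$ is a $U$-decomposable cograph by (5), Lemma 13 and Proposition 12. Lemma 14 then gives (c).

Assume (c), with cograph $G$. Consider any system as in (a), with value list $v$, now possibly with repeated entries. Let $\mu$ be the mean of $v$. If $x\in P_L$, then $x-\mu\mathbf 1\in\Lambda$. So a set $S$ covered through $R$ satisfies $x(S)=x(R)$ in case (i), and $x(S)=U\mu-x(R)$ in case (ii). In both cases the inequalities (2) for $R$ give $\underline v(|S|)\le x(S)\le\overline v(|S|)$. By Theorem 7,

$$P_L\subseteq Q(G,v)=P(G,v).$$

The scopes are cliques of $G$, so $P(G,v)\subseteq P_I$. This proves (a). □

## 5 Recognition and optimization

The conditions of Corollaries 4 and 5 can be tested in polynomial time. Equivalent variables are found by linear algebra, and induced paths and cycles on four nodes by enumeration. The number of maximal cliques of a cograph adds under unions and multiplies under joins. It can therefore be computed and compared with the number of distinct scopes that are maximal cliques.

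When both kinds of scopes occur, no such test exists unless P = NP. The following is proved in the Appendix.

**Proposition 15** *Deciding whether an alldifferent system is exact is coNP-hard.*

Example 1 shows that exactness is not monotone in the number of values. The next result shows how much can be lost when only condition (iii) of Corollary 4 fails.

**Theorem 16** *Given a graph $\Gamma$ on $m\ge3$ nodes, one can construct in polynomial time scopes of common size $n=2m$, on $O(m^3)$ variables, whose alldifferent system has the following properties.*

- *(i) It is exact whenever $|D|=n$ or $|D|\ge n+2$.*
- *(ii) For $D=\{0,\dots,n\}$, a face of $P_I$ maps affinely onto the stable set polytope of $\Gamma$.*

*For $D=\{0,\dots,n\}$, linear optimization over these systems is strongly NP-hard, and for suitable $\Gamma$ every linear extended formulation of $P_I$ has $2^{\Omega(\sqrt m)}$ inequalities.*

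*Proof* Let $\Gamma$ have nodes $1,\dots,m$. Introduce variables $Z=\{z_1,\dots,z_m\}$ and $W=\{w_1,\dots,w_m\}$, and the scope $Z\cup W$. Each edge $e=\{i,j\}$, with $i<j$, has its own variables $t_1,t_2,t_3,t_4$ and $Y_e=\{y_k:1\le k\le m,\ k\ne i,j\}$. We suppress the index $e$ on these variables. The edge contributes the four scopes $Z\cup Y_e\cup\{t_h,t_{h+1}\}$, where $t_5=t_1$.

The scopes are the maximal cliques of a pure cograph. It is obtained by joining $Z$ to the disjoint union of $W$ and the graphs $Y_e\vee C_4$, where $Z$, $W$ and $Y_e$ are complete. For $U=n$ or $U\ge n+2$, rules (D2) and (D3) reduce it to the clique $W$ and to four-cycles with two colors or with at least four. These are decomposable, so Theorem 7 gives (i).

For (ii) we pass to a face in four steps. In each step we list inequalities that are valid on the current face and require equality in them. Steps 2–4 are applied to every edge $\{i,j\}$.

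*Step 1.* Take the upper sum inequalities for the sets $\{z_k,w_k,\dots,z_m,w_m\}$, $k=1,\dots,m$. At a solution, equality means that $\{z_k,w_k\}=\{2k-1,2k\}$ for all $k$. Thus $\xi_k=w_k-(2k-1)\in\{0,1\}$. The values not taken by $Z$ are $0<w_1<\dots<w_m$.

*Step 2.* Each left side below is a sum over a clique that must avoid the values of $Z$. Hence the following are valid:

$$t_1+t_2+\sum_{k<i}y_k\ge\sum_{k\le i}w_k,\qquad t_3+t_4+\sum_{k>i,\,k\ne j}y_k\le\sum_{k\ge i}w_k,\qquad \sum_{k>j}y_k\le\sum_{k>j}w_k.$$

At equality the three cliques take the value sets $\{0,w_1,\dots,w_i\}$, $\{w_i,\dots,w_m\}$ and $\{w_{j+1},\dots,w_m\}$. The value $w_i$ occurs in both of the first two. The only non-adjacent pairs between those cliques are $\{t_1,t_3\}$ and $\{t_2,t_4\}$. So $t_1=t_3=w_i$ or $t_2=t_4=w_i$.

*Step 3.* Now $t_1+t_2\ge w_i$ and $t_3+t_4\le w_i+w_j$ are valid. At equality,

$$(t_1,t_2,t_3,t_4)=(w_i,0,w_i,w_j)\quad\text{or}\quad(0,w_i,w_j,w_i). \tag{6}$$

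*Step 4.* The affine function

$$(2j-1)t_1+(2i-1)(t_2+t_3-w_i)-(2i-1)(2j-1)$$

equals $(2j-1)\xi_i$ in the first alternative of (6), and $(2i-1)\xi_j$ in the second. It is therefore non-negative, and if it vanishes then $\xi_i\xi_j=0$.

So at every solution in the final face, $\xi$ is the incidence vector of a stable set of $\Gamma$. Conversely, such a vector $\xi$ determines $z$ and $w$. Set $y_k=w_k$, and choose the first alternative of (6) if $\xi_i=0$ and the second otherwise. This gives a solution in the final face and proves (ii).

Let $\sigma_h$ be the sum of the slacks in Step $h$. On solutions, these four affine functions take integer values, bounded in absolute value by a polynomial in $m$. At a solution outside the final face, the first non-zero $\sigma_h$ is at least $1$. Hence, for a polynomially large $N$, the maximum of $\sum_k\xi_k-\sum_{h=1}^4N^{5-h}\sigma_h$ over $P_I$ is the stability number of $\Gamma$. This proves strong NP-hardness.

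Finally, there are graphs on $m$ nodes whose stable set polytopes have extension complexity $2^{\Omega(\sqrt m)}$ (Fiorini et al. 2015). Extension complexity does not increase on passing to a face or an affine image, which proves the last claim. □

## 6 Positive lower bounds

We now allow $l\ne0$. We assume that $u_k=1$ for all $k$, so that $U=|D|$, and that all scopes have the same size $n$. Call $d_k$ *prescribed* if $l_k=1$ and *optional* otherwise. Let $L$ be the number of prescribed values, and assume $L\le n\le U$.

If $L=0$, Theorem 3 applies. If $n\in\{L,U\}$, every scope takes a fixed set of $n$ values, and Corollary 5 applies with that set as the domain. The following theorem covers all other cases.

**Theorem 17** *Let $u_k=1$ for all $k$, let all scopes have size $n$, and let $0<L<n<U$. The system is exact if and only if the scopes are pairwise disjoint and no prescribed value lies between two optional values.*

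Put $r=n-L$. Let $p_1<\dots<p_n$ list the prescribed values together with the $r$ smallest optional ones. Let $q_1<\dots<q_n$ list them together with the $r$ largest optional ones. Any solution of one constraint, once sorted, lies between $p$ and $q$ in every coordinate. The sum inequalities are therefore

$$\underline p(|S|)\le x(S)\le\overline q(|S|),\qquad S\subseteq J_c,\ c\in C. \tag{7}$$

**Lemma 18** *Under the assumptions of Theorem 17, a single constraint is exact if and only if no prescribed value lies between two optional values.*

*Proof* For $0\le t\le n$, let $x^t=(p_1,\dots,p_t,q_{t+1},\dots,q_n)$. This vector is strictly increasing and lies between $p$ and $q$, so it satisfies (7). It is determined by equality in the lower inequalities for its prefixes of length at most $t$ and in the upper inequalities for its suffixes of length at most $n-t$. So it is a vertex of $P_L$.

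If $\alpha_1\ge\dots\ge\alpha_t\ge0\ge\alpha_{t+1}\ge\dots\ge\alpha_n$, then $\alpha\cdot x$ is a non-negative combination of those prefix sums and of the negatives of those suffix sums. So $x^t$ minimizes it. Hence the vertices of $P_L$ are exactly the permutations of the vectors $x^t$. The constraint is therefore exact if and only if every $x^t$ contains all prescribed values.

Consider a prescribed value $p_i=q_{i'}$, with $f$ optional values below it and $g$ above it. Then $i-i'=\min\{r,f\}-\max\{0,r-g\}$. Since $0<r<f+g$, this is positive if $f,g\ge1$ and zero otherwise. The value is missing from $x^t$ precisely when $i'\le t<i$, which proves the lemma. □

*Proof (Theorem 17)* Sufficiency follows from Lemma 18, as both polytopes are products over disjoint scopes.

Suppose that the system is exact. The constant vector whose entries equal the mean of $p$ lies in $P_L$, and it gives every scope its minimum sum. So some solution takes exactly the values of $p$ on every scope. It partitions $J$ into classes $A_1,\dots,A_n$, each meeting every scope once.

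Take any point of the relaxation of a single constraint, and assign its $k$th coordinate to all of $A_k$. This gives a point of $P_L=P_I$, so the single constraint is exact. By Lemma 18, no prescribed value lies between two optional values. Replacing $D$ by $-D$ if necessary, we may assume that the number $h$ of prescribed values below the optional ones is positive. Then $p_k=q_k$ for $k\le h$, and

$$q_h<p_{h+1}<q_{h+1}.$$

Both $p_{h+1}$ and $q_{h+1}$ are optional, and $p_{h+1}$ does not occur in $q$.

Suppose that two scopes $J_1,J_2$ meet. Choose $j\in J_1\cap J_2$ and $i\in J_1\setminus J_2$. Renumber the classes so that $i\in A_h$ and $j\in A_{h+1}$. Define $x$ to be

- $q_k$ on $A_k$, for $k\ne h,h+1$;
- $p_{h+1}$ on $A_{h+1}$;
- $q_h$ at $i$, and $q_h+q_{h+1}-p_{h+1}$ on $A_h\setminus\{i\}$.

On a scope containing $i$, the vector $x$ is $q$ with one optional value replaced by another, so it solves that constraint. On any other scope it is a convex combination of two permutations of $q$. Hence $x\in P_L=P_I$.

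Consider a solution occurring in a convex combination that gives $x$. In $J_1$, the lower inequalities for the first $h$ classes and for the first $h+1$ classes are tight at $x$. So this solution has the value $p_{h+1}$ at $j$. The upper inequality for $J_2$ is also tight at $x$, so the solution takes only values of $q$ on $J_2$. Since $j\in J_2$, this is a contradiction. □

The point $x$ in this proof lies in the convex hull of each constraint separately. So for these bounds, no family of inequalities derived from one constraint at a time can describe an overlapping system.

## 7 Concluding remarks

Theorem 3 determines when the sum inequalities describe an alldifferent system. The answer depends on the number of values but not on the values themselves. It also gives a concrete answer to the question of Mourtos (2016) about the constraint graph: in the absence of saturated scopes, exactness is decided by its cliques, its induced paths on four nodes and its induced four-cycles. Together with Theorem 17, this settles all systems with unit upper bounds and scopes of equal size.

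Two cases are not settled here. The first is that of one fixed vector $u$ with some $u_k>1$, where condition (c) is sufficient for $l=0$ but need not be necessary. For instance, let $D=\{0,1\}$ and $u=(U-1,1)$, with no saturated scope. Then (2) reduces to $x\ge0$ and $x(J_c)\le1$, which is exact for the maximal cliques of any perfect graph (Chvátal 1975). The second is that of positive lower bounds outside the assumptions of Sect. 6.

## 8 Appendix

*Proof of Corollary 4* Here $\Lambda=\mathbb R^J$, so the covered sets are the subsets of scopes. Thus (c) says that (i) holds and that $G^\#$ is a $U$-decomposable cograph. Under (i) we have $\omega(G^\#)<U$. It remains to show that a cograph $G$ with $\omega(G)<U$ is $U$-decomposable if and only if

$$\text{every union of two cliques that contains an induced four-cycle has at most }U\text{ nodes.} \tag{8}$$

In such a union, each clique contains two nodes of the cycle. So (8) holds for a graph if and only if it holds for each component. A node adjacent to all others lies on no induced four-cycle and can be added to any clique. So deleting such a node and decreasing $U$ by one does not affect (8), or the inequality $\omega(G)<U$. Rule (D1) implies (8), and the second option in (D3) never arises. By induction, decomposability implies (8).

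For the converse, the same reductions leave only a single node, or a join $G_1\vee G_2$ of two non-complete graphs. In the latter case, a union of two cliques of size $\beta(G)$ has $\beta(G_i)>\omega(G_i)$ nodes in $G_i$. It thus contains a non-adjacent pair on each side, and hence an induced four-cycle. So (8) gives (D1). □

*Proof of Corollary 5* Suppose that the stated condition holds. The cograph $G$ is then pure with $\omega(G)=U$. Every pure cograph $F$ is $\omega(F)$-decomposable, by induction using (D2) and (D3). Each point of $P_L$ is constant on equivalent variables, so it defines a point of $Q(G,v)=P(G,v)$. Colorings of $G$ lift to solutions, which proves (a).

Conversely, assume (b). Equivalent variables agree in every solution, so no scope contains two of them. Merging them preserves exactness and leaves no equivalent pair. We may therefore assume that there is none.

Every node of $G^*$ lies in a scope, which is a clique of size $U$. So $G^*$ is pure by Lemma 6(i), and every scope is a maximal clique. No two non-adjacent nodes have the same neighbors. Indeed, one could replace the other in a clique of size $U$, so they would agree in every solution and be equivalent.

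Call two adjacent nodes *twins* if they have the same other neighbors. We claim that, in a pure cograph in which no two non-adjacent nodes have the same neighbors, $M\setminus M'$ contains a pair of twins for any distinct maximal cliques $M,M'$. We prove this by induction. In a join, pass to a factor in which the two cliques differ. In a disconnected graph, let $F$ be the component containing $M$. If $F$ contains $M'$, pass to $F$. Otherwise it suffices to find twins in $M$. If $F$ has a second maximal clique, induction provides them. If not, then $F=M$ is complete. It has at least two nodes, since otherwise purity would make the graph edgeless, contrary to the hypothesis. This proves the claim.

Let $M$ be a maximal clique of $G^*$. Like every maximal clique, it is a union of classes of mutual twins, some of which may be singletons. Let $S$ contain exactly one node of each class in $M$. By Lemma 14, $S$ is covered through a subset $R$ of some scope $J_c$. For twins $i\in S$ and $j\notin S$, the vector $y=\chi^{\{i\}}-\chi^{\{j\}}$ lies in $\Lambda$. Thus $y(R)=\pm1$, and $J_c$ contains the class of $i$. So $M\setminus J_c$ contains no pair of twins, and the claim gives $M=J_c$. □

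*Proof of Proposition 15* A set *splits* $E$ if it contains some but not all elements of $E$. Given non-empty subsets $E_1,\dots,E_m$ of a finite set $W$, it is NP-complete to decide whether one set splits them all (Garey and Johnson 1979, Set Splitting).

Let $A$ consist of $W$ and two new elements, and let $B$ consist of two further elements. Let $A',B'$ be disjoint copies of $A,B$, and put $U=|A|+|B|$. Take the saturated scopes $A\cup B'$, $A'\cup B$ and $A'\cup B'$, and the scopes $(A\cup B)\setminus E_i$ for $i=1,\dots,m$. Then

$$\Lambda=\{y:y(A)=y(A')=-y(B)=-y(B')\}.$$

In every solution, $A$ and $A'$ take one set of values, and $B$ and $B'$ take its complement. So the solutions are the colorings of the pure cograph $G=(A+A')\vee(B+B')$, in which the four blocks are complete. This graph is $U$-decomposable, and any two of its non-adjacent nodes agree in some solution. By Lemma 14 and the last part of the proof of Theorem 3, the system is exact if and only if all cliques of $G$ are covered.

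Only sets $S\subseteq A\cup B$ need to be examined. If $S$ does not split $A$, it is covered through $S$ or $(S\setminus A)\cup A'$, whichever lies in $A'\cup B$. The same argument applies to $B$.

Suppose that $S$ splits both $A$ and $B$ and is covered through $R$. Then $\chi^S-\chi^R$ in case (i) of Definition 2, or $\chi^S+\chi^R$ in case (ii), is constant on $A$ and on $B$. With the size conditions, this forces $R=S$ or $R=(A\cup B)\setminus S$, respectively. Each of these sets meets both $A$ and $B$, so it lies in a scope precisely when it avoids some $E_i$. Conversely, if one of them lies in a scope, then $S$ is covered through it. Thus $S$ is covered if and only if it fails to split some $E_i$.

A subset of $W$ that splits all the sets $E_i$ can be extended by new elements so as to split $A$ and $B$ as well. Hence the system is exact if and only if no set splits all of $E_1,\dots,E_m$. □

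## References

Beiglböck M, Juillet N (2016) On a problem of optimal transport under marginal martingale constraints. Ann Probab 44:42–106

Bergman D, Hooker JN (2014) Graph coloring inequalities from all-different systems. Constraints 19:404–433

Chvátal V (1975) On certain polytopes associated with graphs. J Comb Theory Ser B 18:138–154

Di Summa M (2015) A short convex-hull proof for the all-different system with the inclusion property. Oper Res Lett 43:69–73

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. J ACM 62(2):17

Ford LR Jr, Fulkerson DR (1958) Network flow and systems of representatives. Can J Math 10:78–84

Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

Gurvich VA (1977) On repetition-free Boolean functions. Uspekhi Mat Nauk 32:183–184

Hooker JN (2012) Integrated methods for optimization, 2nd edn. Springer, New York

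Magos D, Mourtos I (2011) On the facial structure of the AllDifferent system. SIAM J Discrete Math 25:130–158

Magos D, Mourtos I, Appa G (2012) A polyhedral approach to the alldifferent system. Math Program 132:209–260

Marshall AW, Olkin I, Arnold BC (2011) Inequalities: theory of majorization and its applications, 2nd edn. Springer, New York

Mourtos I (2016) Cardinality constraints and systems of restricted representatives. J Comb Optim 31:1061–1089

Postnikov A (2009) Permutohedra, associahedra, and beyond. Int Math Res Not 2009:1026–1106

Rado R (1952) An inequality. J Lond Math Soc 27:1–6

Régin JC (1996) Generalized arc consistency for global cardinality constraint. Proceedings of AAAI-96, pp 209–215

Seinsche D (1974) On a property of the class of $n$-colorable graphs. J Comb Theory Ser B 16:191–193

Williams HP, Yan H (2001) Representations of the all-different predicate of constraint satisfaction in integer programming. INFORMS J Comput 13:96–103
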